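\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\eb}{\epsilon_{\mathrm{bias}}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ti}{\theta_{\mathrm{init}}}

\title{Optimal Last-Iterate Rates for General Parameterized Policies\\ in Constrained MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to learn one parameterized policy, rather than a mixture, that is nearly optimal and nearly feasible in a discounted Constrained Markov Decision Process (CMDP). The best known guarantee for general parameterization is an error of $\cO(\epsilon+\eb^{1/6})$ with up to $\tO(\epsilon^{-4})$ samples, where $\eb$ is the approximation error of the policy class. We give an algorithm whose last iterate has optimality gap and constraint violation at most $\epsilon+\sqrt{\eb}$, with probability $1-\delta$, after $\cO(\epsilon^{-2}\log(1/\delta))$ samples. It handles multiple constraints and uses weaker assumptions. Both the rate and the term $\sqrt{\eb}$ are shown to be unimprovable. For one constraint, a second algorithm returns a single policy with error $\tO(\epsilon+\sqrt{\eb})$ from $\tO(\epsilon^{-2})$ samples without Fisher non-degeneracy or gradient domination. This result covers softmax and log-linear policies.
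\end{abstract}

\section{Introduction}

In a Constrained Markov Decision Process (CMDP), a learner maximizes a discounted reward subject to bounds on other discounted quantities. A data center, for instance, may maximize throughput under an energy budget. Primal-dual methods solve such problems with $\tO(\epsilon^{-2})$ samples \citep{mondal2024sample}, but their guarantee concerns the average over all iterates. Each individual iterate may be far from feasible or far from optimal, and in practice an individual policy is what gets deployed.

Guarantees for a single policy are considerably weaker. For general parameterization, the best one is Theorem 1 of \citet{mondal2026last}. It bounds the expected gap and violation of the last iterate by $\cO(\epsilon+\eb^{1/6})$ using $\tO(\epsilon^{-2}\min\{\epsilon^{-2},\eb^{-1/3}\})$ samples. To certify a total error of $\cO(\epsilon)$, it therefore needs $\eb=\cO(\epsilon^6)$ and $\tO(\epsilon^{-4})$ samples.

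There is also a difficulty with its hypotheses. Fisher non-degeneracy (FND) and a small transferred approximation error are imposed at every parameter in $\mathbb{R}^{\mathrm d}$. \citet{naskar2026} recently showed that this combination places every policy of the class within the approximation error of the optimum. A faster rate is thus informative only if it also holds beyond these hypotheses.

\begin{center}
\fbox{\parbox{0.9\linewidth}{Do $\tO(\epsilon^{-2})$ samples suffice to find a single $\epsilon$-optimal, $\epsilon$-feasible parameterized policy, under assumptions that leave something to be learned?}}
\end{center}

\subsection{Contribution and Challenges}

We show that they do, in two settings (see Table \ref{tab:compare}).

\begin{itemize}
\item Theorem \ref{thm:one} gives last-iterate error $\epsilon+\sqrt{\eb}$ with $\cO(\epsilon^{-2}\log(1/\delta))$ samples. It allows $m$ constraints and needs no knowledge of $\eb$. Its hypotheses follow from those of \citet{mondal2026last}, and the main one is required only on a sublevel set.
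\item Theorem \ref{thm:two} removes FND and gradient domination when $m=1$, at the price of logarithmic factors. It assumes instead that an exploratory regression of the advantage function is well conditioned and accurate.
\item Theorem \ref{thm:lower} gives matching lower bounds on instances that satisfy our assumptions.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Result & Complexity & Admissible $\eb$ & Policy class & Constraints\\
\hline
\citet{ding2023last} & $\tO(\epsilon^{-6})^\dagger$ & $\epsilon^{8}$ & Log-linear & $1$\\
\citet{lu2026dual} & $\tO(\epsilon^{-3.5})^\dagger$ & $\epsilon^{4}$ & Log-linear & $m$\\
\citet{montenegro2024} & $\tO(\epsilon^{-7})$ & $-$ & General, gradient domination & $m$\\
\citet{mondal2026last} & $\tO(\epsilon^{-4})$ & $\epsilon^{6}$ & General, FND on $\mathbb R^{\mathrm d}$ & $1$\\
\hline
\textbf{Theorem \ref{thm:one}} & $\cO(\epsilon^{-2})$ & $\epsilon^{2}$ & General, local domination & $m$\\
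\textbf{Theorem \ref{thm:two}} & $\tO(\epsilon^{-2})$ & $\epsilon^{2}/\log^2(1/\epsilon)$ & General, no FND & $1$\\
\textbf{Theorem \ref{thm:lower}} & $\Omega(\epsilon^{-2})$ & at most $\epsilon^2$ & Lower bound & $1$\\
\hline
\end{tabular}
\caption{Cost of obtaining one policy with gap and violation $\cO(\epsilon)$. Entries marked $\dagger$ count policy updates, and the others count samples. The definition of $\eb$ varies between papers. Theorem \ref{thm:one} is valid with that of \citet{mondal2026last}.}
\label{tab:compare}
\end{table}

The $\epsilon^{-4}$ rate comes from regularization. A regularizer of size $\epsilon$ stabilizes the primal-dual dynamics, but it makes them contract slowly, and converting a divergence into a value gap then costs a square root. Neither of our algorithms regularizes.

The first algorithm works with an exact penalty, which is nonsmooth and nonconcave. Gradient domination supplies an ascent direction for each multiplier separately. A minimax argument turns these into one bounded direction that serves all multipliers at once. We move a fraction $1/(k+1)$ along its estimate, so the errors in the constraint values are multiplied by the step size.

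Without FND, such a direction need not exist, and estimating the constraint to accuracy $\epsilon$ at each of $\epsilon^{-2}$ steps is too expensive. The second algorithm rests on two observations. First, the curvature of the Lagrangian is bounded by the size of the advantage function, which makes stochastic natural policy gradient (NPG) nearly monotone along its whole path. Second, the distance of the multiplier from its optimal value can be doubled repeatedly without losing near-optimality of the Lagrangian. Together they yield a path of near-optimal policies, on which a binary search locates the constraint boundary.

\subsection{Related Works}

\noindent\textbf{Unconstrained MDP:} The transferred error and the KL potential argument for NPG are due to \citet{agarwal2021}. \citet{ding2022} derive weak gradient domination from FND. Under that condition, \citet{fatkhullin2023} obtain an $\tO(\epsilon^{-2})$ last-iterate rate by normalized, variance-reduced steps. Our first algorithm is a constrained counterpart of their method. \citet{naskar2026} replace FND by exploratory regression and bound the expected gap of a randomly selected iterate. Our second algorithm uses their regression direction.

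\smallskip
\noindent\textbf{Constrained MDP:} For tabular problems, \citet{vaswani2022} give near-optimal model-based sample bounds. \citet{ying2022} obtain a single policy through entropy-regularized dual methods, including bisection on the multiplier. Besides the results in Table \ref{tab:compare}, \citet{lu2026alm} analyze an augmented Lagrangian method with $\cO(\epsilon^{-6})$ updates. \citet{tran2026} need $\tO(\epsilon^{-6})$ episodes in linear CMDPs and also handle exploration, which we do not. \citet{montenegro2024} have faster rates than the tabulated one under the stronger, quadratic form of gradient domination.

\smallskip
\noindent\textbf{Optimization Tools:} Linearizing a smooth map inside a nonsmooth outer function is the fully composite Frank--Wolfe step of \citet{vladarean2023}. \citet{chayti2026} study a stochastic version with momentum. Our recursive estimator follows \citet{cutkosky2019} and \citet{zhang2020one}. The random horizon that makes the estimates bounded is from \citet{zhang2020global}. Defensive importance weights were used for variance-reduced policy gradients by \citet{paczolay2026}.

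\section{Notations}

\begin{center}
\begin{tabular}{c|l}
Notation & Meaning\\
\hline
$J_g^\pi,\ Q_g^\pi,\ V_g^\pi,\ A_g^\pi$ & Values and advantage of policy $\pi$ for utility $g$\\
$d^\pi,\ \nu^\pi$ & State and state-action occupancy measures\\
$\psi_\theta(s,a)$ & Score function $\nabla_\theta\log\pi_\theta(a|s)$\\
$\cL,\ \Delta,\ \Psi$ & Lagrangian, Lagrangian gap and penalized gap\\
$\bar A_{\theta,\lambda}$ & Advantage of the Lagrangian utility divided by $1-\gamma$\\
$h$ & $1/(1-\sqrt\gamma)$, which satisfies $1\le(1-\gamma)h\le2$\\
$R$ & $1+\lmax$
\end{tabular}
\end{center}
Norms are Euclidean unless indicated, $[x]_+=\max\{x,0\}$, and gradients are taken in $\theta$.

\section{Formulation}

The CMDP has a countable state space $\mathcal S$, a finite action space $\mathcal A$, an unknown transition kernel, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. The reward $r$ takes values in $[0,1]$ and the costs $c_1,\dots,c_m$, $m\ge1$, take values in $[-1,1]$. We write $g_0=r$ and $g_i=c_i$. For a stationary policy $\pi$ and a bounded utility $g$, let
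\[
Q^\pi_g(s,a)=\E_\pi\Big[\sum_{t\ge0}\gamma^tg(s_t,a_t)\,\Big|\,s_0=s,a_0=a\Big],\qquad V_g^\pi(s)=\E_{a\sim\pi(s)}Q_g^\pi(s,a),
\]
$A^\pi_g=Q^\pi_g-V^\pi_g$ and $J_g^\pi=\E_{s\sim\rho}V_g^\pi(s)$. The occupancy measures are $d^\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr_\pi(s_t=s)$ and $\nu^\pi(s,a)=d^\pi(s)\pi(a|s)$. The problem is
\begin{equation}\label{eq:cmdp}
\max_\pi J_r^\pi\quad\text{subject to}\quad J_{c_i}^\pi\ge0,\quad i=1,\dots,m.
\end{equation}
Let $\pi^*$ be a solution and $J^*$ its value.

\begin{assumption}\label{ass:slater}
Some policy $\bar\pi$ satisfies $J_{c_i}^{\bar\pi}\ge c_{\mathrm{slat}}>0$ for all $i$.
\end{assumption}

The learner uses strictly positive policies $\pi_\theta$, $\theta\in\mathbb R^{\mathrm d}$, and starts from $\ti$. We write $J_g(\theta)$ for $J_g^{\pi_\theta}$, and likewise for other quantities. Sample complexity means the expected number of transitions observed. Set
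\[
\lmax=\frac{2}{(1-\gamma)c_{\mathrm{slat}}}\ge2,\qquad \Lambda=\{\lambda\in\mathbb R^m_+:\|\lambda\|_1\le\lmax\},\qquad \cL(\pi,\lambda)=J_r^\pi+\sum_i\lambda_iJ^\pi_{c_i}.
\]
Define $\Delta(\theta,\lambda)=J^*-\cL(\theta,\lambda)$ and $\bar A_{\theta,\lambda}=A^{\pi_\theta}_{r+\sum_i\lambda_ic_i}/(1-\gamma)$. For $z=(z_0,\dots,z_m)$, let
\[
\varphi(z)=\min_{\lambda\in\Lambda}\Big(z_0+\sum_{i\ge1}\lambda_iz_i\Big)=z_0-\lmax\max_{i\ge1}[-z_i]_+ .
\]
This function is concave and $R$-Lipschitz for $\|\cdot\|_\infty$. With $\mathbf J(\theta)=(J_{g_i}(\theta))_{i=0}^m$, our measure of error is the penalized gap
\begin{equation}\label{eq:psi}
\Psi(\theta)=J^*-\varphi(\mathbf J(\theta))=\max_{\lambda\in\Lambda}\Delta(\theta,\lambda).
\end{equation}
By the following standard fact, it controls both quantities of interest.

\begin{lemma}\label{lem:penalty}
Under Assumption \ref{ass:slater}, there is $\lambda^*\in\Lambda$ with $\Delta(\theta,\lambda^*)\ge0$ for all $\theta$. Moreover,
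\[
\max\Big\{J^*-J_r(\theta),\ \max_i[-J_{c_i}(\theta)]_+\Big\}\le\Psi(\theta)\le Rh .
\]
\end{lemma}

\section{Algorithm Design}

A \emph{rollout} is a trajectory $(s_t,a_t)_{t=0}^T$ whose horizon is drawn independently with $\Pr(T\ge t)=\gamma^{t/2}$. It starts from $\rho$ unless stated otherwise, and its expected length is $h$. Its \emph{return} for a utility $g$ is $\sum_{t\le T}\gamma^{t/2}g(s_t,a_t)$. The return is an unbiased estimate of the discounted value and is bounded by $h\|g\|_\infty$.

\subsection{Penalized Variance-Reduced Policy Gradient}

Fix $\kappa>0$. The first algorithm tracks the vectors $Y_i(\theta)=(J_{g_i}(\theta),\kappa\nabla J_{g_i}(\theta))\in\mathbb R^{1+\mathrm d}$ for $i=0,\dots,m$. To estimate them at a pair $(\theta,\theta')$, choose one of the two parameters by a fair coin and draw one rollout with it. For $\vartheta\in\{\theta,\theta'\}$, put $q_t(\vartheta)=\prod_{j\le t}\pi_\vartheta(a_j|s_j)$, $S_t(\vartheta)=\sum_{j\le t}\psi_\vartheta(s_j,a_j)$ and
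\begin{equation}\label{eq:Yhat}
w_t(\vartheta)=\frac{2q_t(\vartheta)}{q_t(\theta)+q_t(\theta')},\qquad
\hat Y_i(\vartheta)=\sum_{t=0}^T\gamma^{t/2}\,w_t(\vartheta)\,g_i(s_t,a_t)\,\big(1,\kappa S_t(\vartheta)\big).
\end{equation}

\begin{algorithm}[H]
\caption{Penalized Variance-Reduced Policy Gradient}\label{alg:one}
\begin{algorithmic}[1]
\State \textbf{Input:} $\ti,\kappa,k_0$
\State $\theta_{k_0}\gets\ti$, and $Z_{i,k_0}\gets$ the mean of $\hat Y_i(\ti)$ over $k_0$ rollouts for the pair $(\ti,\ti)$
\For{$k=k_0,k_0+1,\dots$}
\State Choose $u_k\in\arg\max_{\|u\|\le1}\varphi\big(\langle Z_{0,k},(1,u)\rangle,\dots,\langle Z_{m,k},(1,u)\rangle\big)$
\State $\theta_{k+1}\gets\theta_k+\kappa u_k/(k+1)$
\State Compute (\ref{eq:Yhat}) from one new rollout for the pair $(\theta_k,\theta_{k+1})$
\State $Z_{i,k+1}\gets\hat Y_i(\theta_{k+1})+\frac{k}{k+1}\big(Z_{i,k}-\hat Y_i(\theta_k)\big)$ for $i=0,\dots,m$
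\EndFor
\end{algorithmic}
\end{algorithm}

Finding $u_k$ is a second-order cone program and uses no samples. The iterate $\theta_k$ costs at most $k$ rollouts.

\subsection{Natural Policy Gradient with a Multiplier Sweep}

Here $m=1$, $c=c_1$ and $\Lambda=[0,\lmax]$. Let $\sigma_\theta$ be a state-action distribution that the learner can sample, and start a rollout from, using $\cO(h)$ expected transitions. One choice is $s\sim d^{\pi_\theta}$ followed by a uniform action. Define
\[
\Sigma(\theta)=\E_{\sigma_\theta}[\psi_\theta\psi_\theta^{\top}],\qquad
\omega_{\theta,\lambda}=\Sigma(\theta)^\dagger\,\E_{\sigma_\theta}[\bar A_{\theta,\lambda}\psi_\theta],\qquad
\mathcal E_{\theta,\lambda}=\bar A_{\theta,\lambda}-\psi_\theta^\top\omega_{\theta,\lambda}.
\]
For $\sigma_\theta=\nu^{\pi_\theta}$, the matrix $\Sigma(\theta)$ is the Fisher matrix $F(\theta)$ and $\omega_{\theta,\lambda}$ is the usual natural gradient. Algorithm \ref{alg:npg} follows an estimate of this direction at a fixed multiplier. The constant $G$ is the score bound of Assumption \ref{ass:score} below.

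\begin{algorithm}[H]
\caption{$\mathrm{NPG}(\theta_0,\lambda)$, with parameters $N,H,\eta$}\label{alg:npg}
\begin{algorithmic}[1]
\For{$n=0,\dots,N-1$}
\State $x_0\gets0$
\For{$j=0,\dots,H-1$}
\State Draw $(s,a)\sim\sigma_{\theta_n}$ and a uniform sign $\chi\in\{+1,-1\}$
\State Roll out $\pi_{\theta_n}$ from $s$, with first action $a$ if $\chi=+1$ and a fresh action from $\pi_{\theta_n}(s)$ otherwise
\State $y\gets\frac{2\chi}{1-\gamma}\times(\text{return for }r+\lambda c)$
\State $x_{j+1}\gets x_j-G^{-2}\big(\psi_{\theta_n}(s,a)^\top x_j-y\big)\psi_{\theta_n}(s,a)$
\EndFor
\State $\hat\omega_n\gets x_H$ and $\theta_{n+1}\gets\theta_n+\eta\hat\omega_n$
\EndFor
\State \textbf{Output:} $\theta_N$, keeping the path $\theta_0,\dots,\theta_N$
\end{algorithmic}
\end{algorithm}

The \emph{label} of a parameter is $+$ if the mean cost return of $N$ fresh rollouts is nonnegative, and $-$ otherwise. A label is computed when first needed and then stored. We identify $\pm$ with $\pm1$, and $\mathcal P_\Lambda$ is the projection onto $\Lambda$.

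\begin{algorithm}[H]
\caption{NPG with a Multiplier Sweep}\label{alg:two}
\begin{algorithmic}[1]
\State \textbf{Input:} $\ti$, number of stages $I$, width $D=2^{-I}\lmax$
\State $\lambda^-\gets0$, $\lambda^+\gets\lmax$, $\theta^\pm\gets\mathrm{NPG}(\ti,\lambda^\pm)$
\State If $\theta^-$ has label $+$, output it and stop. If $\theta^+$ has label $-$, output it and stop.
\For{$k=1,\dots,I$}\Comment{Bracketing}
\State $\lambda\gets(\lambda^-+\lambda^+)/2$, $\theta\gets\mathrm{NPG}(\ti,\lambda)$, $b\gets$ label of $\theta$, $(\theta^b,\lambda^b)\gets(\theta,\lambda)$
\EndFor
\For{$b\in\{+,-\}$}\Comment{Sweep in each direction}
\State $(\vartheta_0,\lambda_0)\gets(\theta^b,\lambda^b)$
\For{$k=1,\dots,I$}
\State $\lambda_k\gets\mathcal P_\Lambda(\lambda^b-b\,2^kD)$ and $\vartheta_k\gets\mathrm{NPG}(\vartheta_{k-1},\lambda_k)$
\If{$\vartheta_k$ has label $-b$}
\State Binary search the path of this call for consecutive points with labels $b$ and $-b$
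\State Let $\hat\theta^b$ be the first of the two, and leave the loop over $k$
\EndIf
\EndFor
\State If no $\vartheta_k$ had label $-b$, set $\hat\theta^b\gets\vartheta_I$
\EndFor
\State Estimate $\mathbf J(\hat\theta^\pm)$ from $N$ rollouts each, and \textbf{output} the candidate with the larger estimated $\varphi$
\end{algorithmic}
\end{algorithm}

Bracketing alone does not suffice, because a near-maximizer of the Lagrangian can be far from feasible even at $\lambda^*$. The sweep corrects this.

\section{Last-Iterate Convergence Analysis}

Both algorithms use the usual regularity condition on the policy class.

\begin{assumption}\label{ass:score}
There are $G,B>0$ such that $\|\psi_\theta(s,a)\|\le G$ and $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le B\|\theta-\theta'\|$ for all $\theta,\theta',s,a$.
\end{assumption}

Algorithm \ref{alg:one} needs weak gradient domination, but only at parameters that are not much worse than the initial one.

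\begin{assumption}\label{ass:dom}
There are $\kappa>0$, $\beta\ge0$ and $\zeta\in(0,\infty]$ such that
\begin{equation}\label{eq:dom}
\Delta(\theta,\lambda)\le\beta+\kappa\|\nabla\cL(\theta,\lambda)\|\qquad\text{for all }\lambda\in\Lambda
\end{equation}
holds at every $\theta$ in $\Theta_\zeta=\{\theta:\Psi(\theta)\le\max\{\Psi(\ti),\beta\}+\zeta\}$.
\end{assumption}

\begin{lemma}\label{lem:fnd}
Let Assumption \ref{ass:score} hold. Suppose that, at some $\theta$, we have $F(\theta)\succeq\mu_F\mathrm{Id}$ with $\mu_F>0$, and
\begin{equation}\label{eq:transfer}
\E_{\nu^{\pi^*}}\big[(\bar A_{\theta,\lambda}-\psi_\theta^\top F(\theta)^{-1}\nabla\cL(\theta,\lambda))^2\big]\le\eb\qquad\text{for all }\lambda\in\Lambda .
\end{equation}
Then (\ref{eq:dom}) holds at $\theta$ with $\kappa=G/\mu_F$ and $\beta=\sqrt{\eb}$.
\end{lemma}

Condition (\ref{eq:transfer}) is contained in Assumption 3 of \citet{mondal2026last} as the case of zero regularization. Their four assumptions therefore imply our Assumptions \ref{ass:slater}--\ref{ass:dom} with $\zeta=\infty$. That case is degenerate: applying Theorem 3.5 of \citet{naskar2026} to each $\cL(\cdot,\lambda)$ gives $\Psi\le\beta$ everywhere.

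A finite $\zeta$ avoids the degeneracy, as Theorem \ref{thm:lower} will show. For another example, take tabular softmax policies in a finite CMDP with a unique optimal occupancy measure. By compactness, $\nu^{\pi_\theta}\ge\nu^{\pi^*}/2$ whenever $\Psi(\theta)$ is small enough. The coordinates of $\nabla\cL$ are $\nu^{\pi_\theta}(s,a)\bar A_{\theta,\lambda}(s,a)$, so there $\Delta\le\E_{\nu^{\pi^*}}\bar A_{\theta,\lambda}\le2\|\nabla\cL\|_1$. Assumption \ref{ass:dom} thus holds with $\beta=0$ from any sufficiently good initial point.

Algorithm \ref{alg:two} needs no such initialization. It uses the following condition in place of Assumption \ref{ass:dom}.

\begin{assumption}\label{ass:explore}
There are $\mu\in(0,G^2]$ and $\beta\ge0$ such that, for all $\theta$ and $\lambda\in\Lambda$, the nonzero eigenvalues of $\Sigma(\theta)$ are at least $\mu$, and
\[
\E_{\nu^{\pi^*}}[\mathcal E_{\theta,\lambda}]\le\beta,\qquad \E_{\nu^{\pi_\theta}}[\mathcal E_{\theta,\lambda}^2]\le\beta^2 .
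\]
\end{assumption}

The eigenvalue condition and the first inequality follow \citet{naskar2026}. The second inequality is additional and asks that the fit also be accurate under the current policy. Both inequalities hold with $\beta=\sqrt{\eb}$ if the mean squared residual is at most $\eb$ under the two measures. The next lemma, whose argument is that of Proposition 4.6 in the same paper, verifies the assumption for log-linear policies.

\begin{lemma}\label{lem:loglinear}
Let $\pi_\theta(a|s)\propto\exp(\theta^\top f(s,a))$ with $\|f\|\le1$, and let $\mathcal V=\mathrm{span}\{f(s,a)-f(s,a')\}\ne\{0\}$. Take $\sigma_\theta=\rho'\otimes\mathrm{Unif}(\mathcal A)$, where $\Gamma=\E_{s\sim\rho'}\mathrm{Cov}_{a\sim\mathrm{Unif}}f(s,a)$ has least eigenvalue $\mu>0$ on $\mathcal V$. Suppose each $Q^{\pi_\theta}_{r+\lambda c}/(1-\gamma)$ is uniformly within $\epsilon_{\mathrm{app}}$ of a linear function of $f$. Then Assumptions \ref{ass:score} and \ref{ass:explore} hold with $G=2$, $B=1$ and $\beta=2\epsilon_{\mathrm{app}}(1+2/\sqrt\mu)$.
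\end{lemma}

Any fully supported $\rho'$ has $\mu>0$. In particular, $\beta=0$ for tabular softmax policies and for linear CMDPs.

\subsection{Analysis of the Penalized Update}

Let $M=2h^3[(1+\kappa G)^2+\kappa^2B]$, $\ell_k=\log(4(m+1)k^2/\delta)$ and $e_k=\max_i\|Z_{i,k}-Y_i(\theta_k)\|$. We first show that the tracking error decays as if all $k$ rollouts had been drawn at the current parameter.

\begin{lemma}\label{lem:track}
Under Assumption \ref{ass:score}, each $Y_i$ is $(M/\kappa)$-Lipschitz. For all real $n\ge k_0$ and $x>0$, Algorithm \ref{alg:one} satisfies
\[
\Pr\Big(\max_{k_0\le k\le n}k\,e_k\ge4M\sqrt{2nx}\Big)\le2(m+1)e^{-x}.
\]
\end{lemma}

The second ingredient is a recursion for the penalized gap itself.

\begin{lemma}\label{lem:rec}
Under Assumptions \ref{ass:slater} and \ref{ass:score}, if (\ref{eq:dom}) holds at $\theta_k$, then
\[
(k+1)\Psi(\theta_{k+1})\le k\Psi(\theta_k)+\beta+2\sqrt2Re_k+\frac{RM}{2(k+1)} .
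\]
\end{lemma}

\subsection{Analysis of the Natural Gradient Path}

Let $L=6h^2(G^2+B)$ and $\alpha(\theta,\lambda)=(\E_{\nu^{\pi_\theta}}[\bar A_{\theta,\lambda}^2])^{1/2}$. Ordinary smoothness charges $\cO(\eta^2)$ per NPG step. Over $\epsilon^{-2}$ steps of size $\epsilon$, this adds up to a constant, which is too much. The following bound has an extra factor $\alpha$, so the loss can be absorbed by the first-order gain $\eta\alpha^2$.

\begin{lemma}\label{lem:curv}
Under Assumption \ref{ass:score}, if $\|z\|\le1/(2Gh)$, then
\[
|\cL(\theta+z,\lambda)-\cL(\theta,\lambda)-\langle\nabla\cL(\theta,\lambda),z\rangle|\le L\,\alpha(\theta,\lambda)\|z\|^2 .
\]
\end{lemma}

Given $\epsilon,\delta\in(0,1)$, choose
\begin{equation}\label{eq:par1}
I=\Big\lceil\log_2\frac{h\lmax}{\epsilon}\Big\rceil,\qquad H=\Big\lceil\frac{G^2}{\mu}\log\frac{2Rh^2G^2}{\mu\epsilon}\Big\rceil,\qquad W=\frac{2Rh^2H}{G}.
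\end{equation}
Let $N$ be the least positive integer satisfying the inequality below, and define $\eta$ from it:
\begin{equation}\label{eq:par2}
N\ge\frac{LW^2\iota}{\epsilon^2}\quad\text{with}\quad\iota=\log\frac{4(3I+2)N}{\delta},\qquad\eta=\frac1{\epsilon N}.
\end{equation}
Thus $N=\tO(\epsilon^{-2})$. Write $\Phi(\theta)=\E_{s\sim d^{\pi^*}}\mathrm{KL}(\pi^*(\cdot|s)\,\|\,\pi_\theta(\cdot|s))$.

\begin{lemma}\label{lem:path}
Let Assumptions \ref{ass:slater}, \ref{ass:score} and \ref{ass:explore} hold with $\beta\le\epsilon$. Fix $\lambda\in\Lambda$ and $\theta_0$ with $\Phi(\theta_0)<\infty$. With probability at least $1-(N+1)e^{-\iota}$, the path of $\mathrm{NPG}(\theta_0,\lambda)$ satisfies
\begin{align}
\Delta(\theta_j,\lambda)&\le\Delta(\theta_i,\lambda)+5\epsilon&&(0\le i\le j\le N),\label{eq:mono}\\
\epsilon\Phi(\theta_N)+\Delta(\theta_N,\lambda)&\le\epsilon\Phi(\theta_0)+9\epsilon,\label{eq:pot}\\
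|J_c(\theta_{n+1})-J_c(\theta_n)|&\le\epsilon/R&&(0\le n<N).\label{eq:cont}
\end{align}
\end{lemma}

\subsection{Optimality Gap and Constraint Violation}

We now state the main results. By Lemma \ref{lem:penalty}, each bound on $\Psi$ applies to the optimality gap and to the violation of every constraint.

\begin{theorem}\label{thm:one}
Let Assumptions \ref{ass:slater}--\ref{ass:dom} hold and let $\delta\in(0,1)$. Run Algorithm \ref{alg:one} with the least positive integer $k_0$ such that $33RM\sqrt{\ell_{k_0}/k_0}\le\zeta$.
\begin{itemize}
\item[(a)] With probability at least $1-\delta$, simultaneously for all $k\ge k_0$,
\[
\Psi(\theta_k)\le\beta+\frac{Rhk_0}{k}+33RM\sqrt{\frac{\ell_k}{k}} .
\]
\item[(b)] For each fixed $K\ge k_0$, with probability at least $1-2\delta$,
\[
\Psi(\theta_K)\le\beta+\frac{Rhk_0}{K}+102RM\sqrt{\frac{\log(4(m+1)/\delta)}{K}} .
\]
\end{itemize}
\end{theorem}

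For fixed problem constants and $\delta\le1/2$, we have $k_0=\cO(\log(1/\delta))$. Hence $\cO(\epsilon^{-2}\log(1/\delta))$ samples give error $\epsilon+\beta$, which equals $\epsilon+\sqrt{\eb}$ in the setting of Lemma \ref{lem:fnd}. Since $\Psi\le Rh$, taking $\delta$ of order $\epsilon$ also gives a bound in expectation.

\begin{theorem}\label{thm:two}
Let $m=1$, let Assumptions \ref{ass:slater}, \ref{ass:score} and \ref{ass:explore} hold, and let $\Phi_0=\Phi(\ti)<\infty$. Take $\epsilon,\delta\in(0,1)$ with $\epsilon\ge\beta$. With the parameters (\ref{eq:par1}) and (\ref{eq:par2}), Algorithm \ref{alg:two} uses $\cO(hN(IH+\log N))=\tO(\epsilon^{-2})$ samples. With probability at least $1-\delta$, its output $\hat\theta$ satisfies
\[
\Psi(\hat\theta)\le(2\Phi_0+20I+10)\,\epsilon=\tO(\epsilon).
\]
\end{theorem}

A uniform initial policy has $\Phi_0\le\log|\mathcal A|$. The last result shows that the dependence on $\epsilon$ and $\eb$ is the right one.

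\begin{theorem}\label{thm:lower}
(a) There is a family of CMDPs with a common policy class that satisfies Assumptions \ref{ass:slater}--\ref{ass:explore} with $\beta=0$ and absolute constants, and has the following property. Let $\epsilon\le1/25$ and $\delta<1/4$. Any algorithm whose output has gap and violation at most $\epsilon$ with probability $1-\delta$ on every member uses at least $\log(1/(4\delta))/(144\epsilon^2)$ samples on some member.

(b) For every $\eb\in(0,1]$, there is an instance satisfying Assumptions \ref{ass:slater} and \ref{ass:score}, and the hypotheses of Lemma \ref{lem:fnd} at every $\theta$, in which every $\pi_\theta$ has optimality gap $\sqrt{\eb}$.
\end{theorem}

Three remarks are in order. Firstly, Theorem \ref{thm:one}(a) also controls the policies used during learning. It gives $\sum_{k=k_0}^K\Psi(\theta_k)\le\beta K+\tO(\sqrt K)$, a sum in which violations cannot cancel. The bound has no explicit dependence on $\mathrm d$, $|\mathcal S|$ or $|\mathcal A|$.

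Secondly, Algorithm \ref{alg:one} does not use $\beta$. For Algorithm \ref{alg:two} with an unknown $\beta<1/2$, one can run the accuracies $\epsilon,2\epsilon,4\epsilon,\ldots<1$, estimate $\varphi(\mathbf J)$ at each output to accuracy $\epsilon$, and keep the best. One of these accuracies lies in $[\max\{\epsilon,\beta\},2\max\{\epsilon,\beta\}]$. The error is therefore $\tO(\epsilon+\beta)$, still with $\tO(\epsilon^{-2})$ samples.

Thirdly, Algorithm \ref{alg:two} is a last-iterate method in the sense used for dual methods \citep{ying2022,lu2026dual}: it returns one member of the policy class, without mixing. It restarts and selects a stored point, and we make no feasibility claim for its intermediate policies.

\section{Conclusions}

A single nearly optimal and nearly feasible parameterized policy can be learned at the rate $\epsilon^{-2}$, up to an error $\sqrt{\eb}$, and neither quantity can be improved. For one constraint, this remains true up to logarithmic factors without Fisher non-degeneracy. The sweep relies on a one-dimensional crossing argument, so removing FND for several constraints remains open. We have also not optimized the dependence on $1-\gamma$, $c_{\mathrm{slat}}$, $\kappa$ or $\mu$.

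\appendix

\section{Proof of Lemma \ref{lem:penalty}}

Take $\lambda^*$ from Lemma \ref{lem:aux}(i), so that $\Delta(\theta,\lambda^*)\ge0$. The same statement applied to $\bar\pi$ gives $c_{\mathrm{slat}}\|\lambda^*\|_1\le J^*\le1/(1-\gamma)$, that is, $\|\lambda^*\|_1\le\lmax/2$. Let $v=\max_i[-J_{c_i}(\theta)]_+$, so that $\Psi(\theta)=J^*-J_r(\theta)+\lmax v$. This is at least $J^*-J_r(\theta)$ and at most $R/(1-\gamma)\le Rh$. Finally,
\[
0\le\Delta(\theta,\lambda^*)\le J^*-J_r(\theta)+\tfrac12\lmax v=\Psi(\theta)-\tfrac12\lmax v,
\]
and $\lmax\ge2$ gives $v\le\Psi(\theta)$.\qed

\section{Proof of Lemma \ref{lem:fnd}}

This is the argument of \citet{ding2022}, applied to the Lagrangian. By (\ref{eq:gap}) in Appendix \ref{app:aux}, Jensen's inequality and (\ref{eq:transfer}),
\[
\Delta(\theta,\lambda)\le\E_{\nu^{\pi^*}}[\bar A_{\theta,\lambda}]\le\sqrt{\eb}+\E_{\nu^{\pi^*}}[\psi_\theta]^\top F(\theta)^{-1}\nabla\cL(\theta,\lambda).
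\]
The last term is at most $(G/\mu_F)\|\nabla\cL(\theta,\lambda)\|$.\qed

\section{Proof of Lemma \ref{lem:loglinear}}

The score is $\psi_\theta(s,a)=f(s,a)-\E_{a'\sim\pi_\theta(s)}f(s,a')\in\mathcal V$, and its Jacobian is $-\mathrm{Cov}_{\pi_\theta(s)}f$. This gives $G=2$ and $B=1$. A second moment about any point dominates the covariance, so $\Sigma(\theta)\succeq\Gamma$. Hence $\Sigma(\theta)$ has range $\mathcal V$ and its nonzero eigenvalues are at least $\mu$.

Centering the assumed linear approximation gives $\bar A_{\theta,\lambda}=\psi_\theta^\top w+\tilde e$ with $|\tilde e|\le2\epsilon_{\mathrm{app}}$, and we may take $w\in\mathcal V$. The function $\psi_\theta^\top(\omega_{\theta,\lambda}-w)$ is the orthogonal projection of $\tilde e$ in $L^2(\sigma_\theta)$ onto the linear functions of $\psi_\theta$. Thus $\mu\|\omega_{\theta,\lambda}-w\|^2\le4\epsilon_{\mathrm{app}}^2$, and $|\mathcal E_{\theta,\lambda}|\le2\epsilon_{\mathrm{app}}+4\epsilon_{\mathrm{app}}/\sqrt\mu$ everywhere.\qed

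\section{Proof of Lemma \ref{lem:track}}

\textbf{Step 1: The estimator.} The weight $w_t(\vartheta)$ is the likelihood ratio of $(s_j,a_j)_{j\le t}$ under $\pi_\vartheta$ relative to the sampling mixture. The horizon is independent of the trajectory, so
\[
\E\hat Y_i(\vartheta)=\sum_{t\ge0}\gamma^t\,\E_{\pi_\vartheta}\big[g_i(s_t,a_t)(1,\kappa S_t(\vartheta))\big]=Y_i(\vartheta).
\]
Termwise differentiation of $J_{g_i}$ is justified by the bounded score. We have $0\le w_t\le2$, $\|(1,\kappa S_t)\|\le(t+1)(1+\kappa G)$ and $\|S_t(\theta')-S_t(\theta)\|\le(t+1)B\|\theta'-\theta\|$. Also,
\[
|w_t(\theta')-w_t(\theta)|=2\Big|\tanh\Big(\frac12\log\frac{q_t(\theta')}{q_t(\theta)}\Big)\Big|\le(t+1)G\|\theta'-\theta\| .
\]
Using $\sum_t(t+1)\gamma^{t/2}=h^2$ and $\sum_t(t+1)^2\gamma^{t/2}\le2h^3$, we obtain, for every rollout,
\begin{align*}
\|\hat Y_i(\vartheta)\|&\le2(1+\kappa G)h^2\le M,\\
\|\hat Y_i(\theta')-\hat Y_i(\theta)\|&\le\big[2G(1+\kappa G)h^3+2\kappa Bh^2\big]\|\theta'-\theta\|\le(M/\kappa)\|\theta'-\theta\| .
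\end{align*}
Taking expectations shows that $Y_i$ is $(M/\kappa)$-Lipschitz.

\textbf{Step 2: The martingale.} Let $\mathcal F_k$ be generated by the first $k$ rollouts, and let $U_{i,k}=k(Z_{i,k}-Y_i(\theta_k))$. The vector $U_{i,k_0}$ is a sum of $k_0$ independent centered vectors of norm at most $2M$. For $k\ge k_0$, the parameter $\theta_{k+1}$ is $\mathcal F_k$-measurable, and the update gives
\[
U_{i,k+1}-U_{i,k}=X-\E[X|\mathcal F_k],\qquad X=\hat Y_i(\theta_{k+1})+k\big(\hat Y_i(\theta_{k+1})-\hat Y_i(\theta_k)\big).
\]
Since $\|\theta_{k+1}-\theta_k\|\le\kappa/(k+1)$, we have $\|X\|\le2M$. Therefore $U_{i,k}$ is a sum of $k$ martingale differences of norm at most $4M$. Lemma \ref{lem:aux}(iii) and a union bound over $i$ finish the proof.\qed

\section{Proof of Lemma \ref{lem:rec}}

Let $\mathbf y(u)\in\mathbb R^{m+1}$ have coordinates $\langle Y_i(\theta_k),(1,u)\rangle$. The function $\cL(\theta_k,\lambda)+\kappa\langle\nabla\cL(\theta_k,\lambda),u\rangle$ is affine in each of $\lambda$ and $u$, and both range over compact convex sets. The minimax theorem and (\ref{eq:dom}) give
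\[
\max_{\|u\|\le1}\varphi(\mathbf y(u))=\min_{\lambda\in\Lambda}\big\{\cL(\theta_k,\lambda)+\kappa\|\nabla\cL(\theta_k,\lambda)\|\big\}\ge J^*-\beta .
\]
On the unit ball, the objective that defines $u_k$ differs from $\varphi(\mathbf y(u))$ by at most $\sqrt2Re_k$. Hence
\begin{equation}\label{eq:model}
\varphi(\mathbf y(u_k))\ge J^*-\beta-2\sqrt2Re_k .
\end{equation}
By Lemma \ref{lem:track}, each $\nabla J_{g_i}$ is $(M/\kappa^2)$-Lipschitz. Taylor's formula yields
\[
\Big\|\mathbf J(\theta_{k+1})-\frac{k\,\mathbf J(\theta_k)+\mathbf y(u_k)}{k+1}\Big\|_\infty\le\frac{M}{2(k+1)^2}.
\]
Because $\varphi$ is concave and $R$-Lipschitz,
\[
(k+1)\varphi(\mathbf J(\theta_{k+1}))\ge k\varphi(\mathbf J(\theta_k))+\varphi(\mathbf y(u_k))-\frac{RM}{2(k+1)} .
\]
Insert (\ref{eq:model}) and subtract both sides from $(k+1)J^*$.\qed

\section{Proof of Lemma \ref{lem:curv}}

Write $\bar A_t=\bar A_{\theta,\lambda}(s_t,a_t)$ and $l_t=\log(q_t(\theta+z)/q_t(\theta))$. Lemma \ref{lem:aux}(ii) and a change of measure give
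\[
\cL(\theta+z,\lambda)-\cL(\theta,\lambda)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\E_{\pi_\theta}[e^{l_t}\bar A_t].
\]
Under $\pi_\theta$, the variable $\bar A_t$ has mean zero given the history up to $s_t$. Replacing $e^{l_t}$ by $1+S_t(\theta)^\top z$ therefore turns the right side into $\E_{\nu^{\pi_\theta}}[\bar A_{\theta,\lambda}\psi_\theta^\top z]=\langle\nabla\cL(\theta,\lambda),z\rangle$.

Assumption \ref{ass:score} gives $|l_t|\le(t+1)G\|z\|$ and $|l_t-S_t(\theta)^\top z|\le(t+1)B\|z\|^2/2$. Since $|e^l-1-l|\le l^2e^{|l|}/2$,
\[
|e^{l_t}-1-S_t(\theta)^\top z|\le\tfrac12(G^2+B)\|z\|^2(t+1)^2e^{(t+1)G\|z\|}.
\]
Apply the Cauchy--Schwarz inequality jointly in the trajectory and in $t$, with weights $(1-\gamma)\gamma^t$. The quantity to be bounded is then at most
\[
\tfrac12(G^2+B)\|z\|^2\,\alpha(\theta,\lambda)\Big[(1-\gamma)\sum_{t\ge0}(t+1)^4\gamma^te^{2(t+1)G\|z\|}\Big]^{1/2}.
\]
We have $2G\|z\|\le1-\sqrt\gamma$ and $xe^{1-x}\le1$, so $\gamma^te^{2(t+1)G\|z\|}\le e\gamma^{t/2}$. Moreover, $\sum_t(t+1)^4\gamma^{t/2}\le24h^5$ and $(1-\gamma)h\le2$. The bracket is thus at most $48eh^4\le(12h^2)^2$.\qed

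\section{Proof of Lemma \ref{lem:path}}

The choice of parameters gives
\begin{equation}\label{eq:facts}
\eta N=1/\epsilon,\qquad \eta LW^2\iota\le\epsilon,\qquad\iota\ge1,\qquad GW\ge2R .
\end{equation}
Let $\E_n$ denote expectation given the history up to $\theta_n$. Abbreviate $\omega_n=\omega_{\theta_n,\lambda}$, $\alpha_n=\alpha(\theta_n,\lambda)$, $\Delta_n=\Delta(\theta_n,\lambda)$ and $\nabla_n=\nabla\cL(\theta_n,\lambda)$.

\textbf{Step 1: The inner loop.} We have $\E[y|s,a]=\bar A_{\theta_n,\lambda}(s,a)$ and $|y|\le2Rh^2$. The matrix $\mathrm{Id}-\psi\psi^\top/G^2$ has norm at most one, so $\|x_{j+1}\|\le\|x_j\|+2Rh^2/G$. Thus $\|\hat\omega_n\|\le W$.

As in \citet{mondal2026last}, the mean iterate follows the noiseless recursion:
\[
\E_nx_{j+1}-\omega_n=(\mathrm{Id}-\Sigma(\theta_n)/G^2)(\E_nx_j-\omega_n).
\]
Here we used $\Sigma(\theta_n)\omega_n=\E_{\sigma_{\theta_n}}[\bar A_{\theta_n,\lambda}\psi_{\theta_n}]$, which holds because the sampled score lies in the range of $\Sigma(\theta_n)$ almost surely. The vector $\omega_n$ lies in that range too, and $\|\omega_n\|\le2Rh^2G/\mu$. Therefore
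\begin{equation}\label{eq:bias}
G\|\E_n\hat\omega_n-\omega_n\|\le e^{-\mu H/G^2}\,2Rh^2G^2/\mu\le\epsilon .
\end{equation}
By (\ref{eq:facts}), each step has length at most $\eta W\le\epsilon/(12h^2GR)$. Hence Lemma \ref{lem:curv} applies to every step. Since $\|\nabla J_c\|\le G/(1-\gamma)^2\le Gh^2$, we also obtain (\ref{eq:cont}).

\textbf{Step 2: Near-monotonicity.} Lemma \ref{lem:aux}(ii) and Assumption \ref{ass:explore} give $\|\nabla_n\|\le G\alpha_n$ and
\[
\langle\nabla_n,\omega_n\rangle=\E_{\nu^{\pi_{\theta_n}}}\big[\bar A_{\theta_n,\lambda}(\bar A_{\theta_n,\lambda}-\mathcal E_{\theta_n,\lambda})\big]\ge\alpha_n^2-\epsilon\alpha_n .
\]
Put $\xi_n=\eta\langle\nabla_n,\hat\omega_n-\E_n\hat\omega_n\rangle$. By Lemma \ref{lem:curv}, (\ref{eq:bias}) and $\eta LW^2\le\epsilon$,
\begin{equation}\label{eq:ascent}
\Delta_n-\Delta_{n+1}\ge\eta(\alpha_n^2-3\epsilon\alpha_n)+\xi_n\ge\big(\tfrac12\eta\alpha_n^2+\xi_n\big)-\tfrac92\eta\epsilon^2 .
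\end{equation}
Conditionally, $\xi_n$ is centered and lies in an interval of length $2\eta GW\alpha_n$. With $\upsilon=1/(\eta G^2W^2)$, Hoeffding's lemma gives $\E_ne^{-\upsilon\xi_n}\le e^{\upsilon\eta\alpha_n^2/2}$. For fixed $i$, the process
\[
\exp\Big(-\upsilon\sum_{n=i}^{j-1}\big(\tfrac12\eta\alpha_n^2+\xi_n\big)\Big),\qquad j\ge i,
\]
is thus a nonnegative supermartingale starting at one. By Ville's inequality, it stays below $e^\iota$ except with probability $e^{-\iota}$. Take a union bound over $i<N$. Outside an event of probability $Ne^{-\iota}$, all these sums are at least $-\iota/\upsilon\ge-\epsilon/6$. Summing (\ref{eq:ascent}) gives $\Delta_i-\Delta_j\ge-\epsilon/6-9\epsilon/2$, which proves (\ref{eq:mono}).

\textbf{Step 3: The potential.} Let $\bar\psi_n=\E_{\nu^{\pi^*}}\psi_{\theta_n}$. By (\ref{eq:gap}) and Assumption \ref{ass:explore}, $\langle\bar\psi_n,\omega_n\rangle\ge\Delta_n-\epsilon$. Put $\xi_n'=\eta\langle\bar\psi_n,\hat\omega_n-\E_n\hat\omega_n\rangle$. Smoothness of $\log\pi_\theta$, (\ref{eq:facts}) and (\ref{eq:bias}) give
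\[
\Phi(\theta_{n+1})-\Phi(\theta_n)\le-\eta\langle\bar\psi_n,\hat\omega_n\rangle+\tfrac12B\eta^2W^2\le-\eta\Delta_n+3\eta\epsilon-\xi_n' .
\]
Conditionally, $\xi_n'$ is centered and lies in an interval of length $2\eta GW$. The Azuma--Hoeffding inequality yields
\[
\Pr\Big(\sum_{n<N}\xi_n'<-1\Big)\le\exp\Big(-\frac{1}{2N\eta^2G^2W^2}\Big)=\exp\Big(-\frac{\epsilon}{2\eta G^2W^2}\Big)\le e^{-\iota}.
\]
Outside this event, summing over $n$ and multiplying by $\epsilon$ gives
\[
\epsilon\Phi(\theta_N)+\frac1N\sum_{n<N}\Delta_n\le\epsilon\Phi(\theta_0)+4\epsilon .
\]
By (\ref{eq:mono}), every $\Delta_n$ is at least $\Delta_N-5\epsilon$. This proves (\ref{eq:pot}).\qed

\section{Proof of Theorem \ref{thm:one}}

\textbf{Part (a).} Apply Lemma \ref{lem:track} with $n=k$ and $x=\ell_k$ for every $k\ge k_0$. The failure probabilities sum to at most $\sum_k\delta/(2k^2)\le\delta$. We work on the event that $e_k\le4M\sqrt{2\ell_k/k}$ for all $k\ge k_0$.

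We show by induction that $\theta_k\in\Theta_\zeta$. This is clear for $k=k_0$. Suppose that it holds for all indices below $k$. Summing Lemma \ref{lem:rec} gives
\begin{equation}\label{eq:sum}
k\Psi(\theta_k)\le k_0\Psi(\ti)+(k-k_0)\beta+\sum_{j=k_0}^{k-1}\Big(2\sqrt2Re_j+\frac{RM}{2(j+1)}\Big).
\end{equation}
The $j$th summand is at most $16.5RM\sqrt{\ell_k/j}$, so the sum is at most $33RM\sqrt{k\ell_k}$. Since $\ell_k\ge\log8>2$, the ratio $\ell_k/k$ decreases in $k$. Hence
\[
\Psi(\theta_k)\le\max\{\Psi(\ti),\beta\}+33RM\sqrt{\ell_{k_0}/k_0},
\]
and $\theta_k\in\Theta_\zeta$. Thus (\ref{eq:sum}) holds for all $k\ge k_0$, and $\Psi(\ti)\le Rh$ gives (a).

\textbf{Part (b).} Apply Lemma \ref{lem:track} with $n=K2^{-p}$ and $x=\ell_1+p$, for all integers $p\ge0$ such that $n\ge k_0$. These bounds fail with total probability at most $\frac\delta2\sum_pe^{-p}\le\delta$. The sum of $1/j$ over the integers in $(n/2,n]$ is at most one. When none of the bounds fails,
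\[
\sum_{j=k_0}^{K}e_j\le4M\sqrt{2K\ell_1}\sum_{p\ge0}2^{-p/2}\sqrt{1+p}.
\]
By Cauchy--Schwarz, the last series is at most $(1-2^{-1/2})^{-3/2}<6.31$. The sum in (\ref{eq:sum}) for $k=K$ is then at most $(16\cdot6.31+1)RM\sqrt{K\ell_1}\le102RM\sqrt{K\ell_1}$. Intersecting with the event of part (a) proves (b).\qed

\section{Proof of Theorem \ref{thm:two}}

\textbf{Step 1: The good event.} The algorithm makes at most $3I+2$ NPG calls and at most $3I+6+2\lceil\log_2N\rceil$ scalar value estimates. This gives the sample bound. Because the score is bounded and $\Phi_0<\infty$, the potential $\Phi$ is finite everywhere. Applying Lemma \ref{lem:path} conditionally on the past, all calls satisfy (\ref{eq:mono})--(\ref{eq:cont}) except with probability $(3I+2)\,2Ne^{-\iota}=\delta/2$.

We have $N\ge24h^2R^2\iota/\epsilon^2$. By Hoeffding's inequality, each value estimate has error at most $\epsilon/R$ except with probability $2e^{-12\iota}\le e^{-\iota}$. There are at most $2(3I+2)N$ estimates, so these failures contribute at most $\delta/2$. We assume from now on that no failure occurs. In particular, a parameter with label $b$ satisfies $bJ_c(\theta)\ge-\epsilon/R$.

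\textbf{Step 2: From $\Delta$ to $\Psi$.} By (\ref{eq:psi}), $\Psi(\theta)=\Delta(\theta,\lambda)+\max_{\lambda'\in\Lambda}(\lambda-\lambda')J_c(\theta)$ for every $\lambda\in\Lambda$. Therefore
\begin{align}
\Psi(\theta)&\le\Delta(\theta,\lambda)+2\epsilon&&\text{if }|J_c(\theta)|\le2\epsilon/R,\label{eq:c1}\\
\Psi(\theta)&\le\Delta(\theta,\lambda)+\epsilon&&\text{if $\lambda=0$ with label $+$, or $\lambda=\lmax$ with label $-$}.\label{eq:c2}
\end{align}
If the algorithm stops before bracketing, (\ref{eq:pot}) and (\ref{eq:c2}) give $\Psi(\hat\theta)\le(\Phi_0+10)\epsilon$, and we are done.

\textbf{Step 3: The sweep.} Otherwise, bracketing ends with $\lambda^+-\lambda^-=D\le\epsilon/h$, and each $\theta^b$ has label $b$. Fix $b=+$ if $\lambda^*\ge\lambda^-$, and $b=-$ if not. In both cases $b(\lambda^*-\lambda^b)\ge-D$. We analyze only the sweep with this $b$.

Let $x_k=b(\lambda^b-\lambda_k)$ be the distance moved by the multiplier. Then $x_0=0$. For $k\ge1$, $x_k$ is the minimum of $2^kD$ and the distance from $\lambda^b$ to the endpoint of $\Lambda$ being approached. Consequently,
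\begin{equation}\label{eq:x}
0\le x_{k+1}-x_k\le x_k+2D,\qquad x_k-D\le b(\lambda^*-\lambda_k)\le\lmax .
\end{equation}
Call $k$ \emph{active} if $\vartheta_0,\dots,\vartheta_k$ all have label $b$. The index $0$ is active. For active $k$, put $\Delta^{(k)}=\Delta(\vartheta_k,\lambda_k)$ and $y_k=bJ_c(\vartheta_k)\in[-\epsilon/R,h]$. Lemma \ref{lem:penalty} gives
\[
\Delta^{(k)}=\Delta(\vartheta_k,\lambda^*)+b(\lambda^*-\lambda_k)y_k\ge b(\lambda^*-\lambda_k)y_k .
\]
By (\ref{eq:x}), the right side is at least $x_ky_k-Dh$ when $y_k\ge0$, and at least $-\lmax\epsilon/R$ when $y_k<0$. In both cases,
\begin{equation}\label{eq:key}
\Delta^{(k)}\ge x_k[y_k]_+-\epsilon .
\end{equation}

This inequality has two consequences. First, set $\vartheta_{-1}=\ti$, so that $\vartheta_k$ is the output of $\mathrm{NPG}(\vartheta_{k-1},\lambda_k)$ for $k=0$ as well. Then (\ref{eq:pot}) reads $\epsilon\Phi(\vartheta_k)+\Delta^{(k)}\le\epsilon\Phi(\vartheta_{k-1})+9\epsilon$. Since $\Delta^{(k)}\ge-\epsilon$, the potential grows by at most $10$ at each active index. Using $\Phi\ge0$, we get
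\begin{equation}\label{eq:dk}
\Delta^{(k)}\le(\Phi_0+10k+9)\epsilon\qquad\text{for every active }k .
\end{equation}
Second, for active $k<I$, (\ref{eq:x}) and (\ref{eq:key}) bound the effect of changing the multiplier:
\begin{equation}\label{eq:switch}
\Delta(\vartheta_k,\lambda_{k+1})=\Delta^{(k)}+(x_{k+1}-x_k)y_k\le\Delta^{(k)}+(x_k+2D)[y_k]_+\le2\Delta^{(k)}+3\epsilon .
\end{equation}

\textbf{Step 4: The candidate.} Suppose that $I$ is active. Since $2^ID=\lmax$, we have $\lambda_I=0$ if $b=+$ and $\lambda_I=\lmax$ if $b=-$. By (\ref{eq:c2}) and (\ref{eq:dk}), $\Psi(\hat\theta^b)\le(\Phi_0+10I+10)\epsilon$.

Suppose instead that the last active index is $k<I$. The path of $\mathrm{NPG}(\vartheta_k,\lambda_{k+1})$ starts with label $b$ and ends with label $-b$. Binary search preserves these labels at the two ends of its index interval. It therefore finds $n$ with $bJ_c(\theta_n)\ge-\epsilon/R$ and $bJ_c(\theta_{n+1})\le\epsilon/R$. By (\ref{eq:cont}), the candidate $\hat\theta^b=\theta_n$ has $|J_c(\hat\theta^b)|\le2\epsilon/R$. Applying (\ref{eq:c1}), (\ref{eq:mono}), (\ref{eq:switch}) and (\ref{eq:dk}) in this order,
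\[
\Psi(\hat\theta^b)\le\Delta(\vartheta_k,\lambda_{k+1})+7\epsilon\le2\Delta^{(k)}+10\epsilon\le(2\Phi_0+20I+8)\epsilon .
\]
As $I\ge1$, this last bound covers both cases. The final estimates of $\varphi$ have error at most $\epsilon$, so choosing between the two candidates loses at most $2\epsilon$.\qed

\section{Proof of Theorem \ref{thm:lower}}

\textbf{Part (a).} Let $\gamma=1/2$ and $p\in[1/2,3/4]$. There are two actions, an initial state $s^0$, and absorbing states $s^1,s^2$. The absorbing states have reward $0$, and costs $-1$ and $0$ respectively. At $s^0$, action $1$ has reward $1$ and cost $0$, and it leads to $s^1$ with probability $p$ and to $s^2$ otherwise. Action $0$ has reward $0$ and cost $1/2$, and it leads to $s^2$. Writing $x=\pi(1|s^0)$,
\[
J_r=x,\qquad J_c=\big(\tfrac12+p\big)(x_p-x),\qquad J^*=x_p=\frac1{1+2p}\in[0.4,0.5].
\]
We may take $c_{\mathrm{slat}}=1/2$, so $\lmax=8$ and $\Psi\ge|x-x_p|$. Parameterize $x=1/(1+e^{-\theta})$, with uniform actions in the other states. Assumption \ref{ass:score} holds with $G=B=1$.

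Start at $x=0.4$, where $\Psi\le0.1$, and take $\zeta=0.1$. On $\Theta_\zeta$ we have $|x-x_p|\le0.2$, and hence $x(1-x)\ge0.16$. The Lagrangian is affine in $x$, so $\Delta\le0.2|\partial_x\cL|\le2|\partial_\theta\cL|$. This is Assumption \ref{ass:dom} with $\kappa=2$ and $\beta=0$. At $s^0$, the advantage is a multiple of the score $a-x$, and both vanish elsewhere. Sampling a uniform action at $s^0$ thus gives Assumption \ref{ass:explore} with $\mu=1/4$ and $\beta=0$.

Now compare $p_0=1/2$ and $p_1=1/2+6\epsilon$. Gap and violation at most $\epsilon$ force $|x-x_p|\le\epsilon$, while $x_{p_0}-x_{p_1}=6\epsilon/(2+12\epsilon)>2\epsilon$. The output therefore distinguishes the two instances with error probability at most $\delta$ on each. One transition contributes at most $\mathrm{KL}(\mathrm{Ber}(p_1)\|\mathrm{Ber}(p_0))\le144\epsilon^2$ to the divergence. If $n$ is the expected number of transitions under $p_1$, the chain rule bounds the divergence between the two transcripts by $144\epsilon^2n$. Lemma \ref{lem:aux}(iv) gives $2\delta\ge\frac12e^{-144\epsilon^2n}$, as claimed.

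\textbf{Part (b).} Take one state, $\gamma=1/2$, actions $(j,i)\in\{0,1,2\}\times\{0,1\}$, reward $i\sqrt{\eb}$ and cost $1$. Let
\[
\pi_\theta(j,i)=\tfrac16\big(1+\tfrac12\cos(\theta-2\pi j/3)\big).
\]
The score is smooth and periodic, so Assumption \ref{ass:score} holds. Also, $F(\theta)\ge\frac1{18}\sum_j\sin^2(\theta-2\pi j/3)=\frac1{12}$. We have $\nabla\cL=0$ and $\bar A_{\theta,\lambda}=(2i-1)\sqrt{\eb}$, so (\ref{eq:transfer}) holds with equality. Finally, $J^*=2\sqrt{\eb}$, whereas $J_r(\theta)=\sqrt{\eb}$ for every $\theta$.\qed

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}\label{lem:aux}
The following facts are known.
\begin{itemize}
\item[(i)] (Strong duality; \citealp{altman1999,paternain2019}.) Under Assumption \ref{ass:slater}, problem (\ref{eq:cmdp}) has a solution, and some $\lambda^*\in\mathbb R_+^m$ satisfies $\cL(\pi,\lambda^*)\le J^*$ for every policy $\pi$.
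\item[(ii)] (Performance difference and policy gradient identities; see \citealp{agarwal2021}.) For every $\pi,\theta,\lambda$,
\[
\cL(\pi,\lambda)-\cL(\theta,\lambda)=\E_{\nu^\pi}[\bar A_{\theta,\lambda}],\qquad\nabla\cL(\theta,\lambda)=\E_{\nu^{\pi_\theta}}[\bar A_{\theta,\lambda}\psi_\theta].
\]
\item[(iii)] (\citealp[Theorem 3.5]{pinelis1994}.) If $(U_k)$ is a martingale in a Euclidean space with $U_0=0$ and increments of norm at most $C$, then $\Pr(\max_{k\le n}\|U_k\|\ge t)\le2\exp(-t^2/(2nC^2))$.
\item[(iv)] (Bretagnolle--Huber inequality.) For probability measures $P,P'$ and an event $E$, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.
\end{itemize}
\end{lemma}

Since $\pi^*$ is feasible, $J^*\le\cL(\pi^*,\lambda)$ for every $\lambda\in\Lambda$. Part (ii) therefore implies
\begin{equation}\label{eq:gap}
\Delta(\theta,\lambda)\le\E_{\nu^{\pi^*}}[\bar A_{\theta,\lambda}].
\end{equation}

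\end{document}
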